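# INFINITELY MANY CONTACT ZONES AT A CORNER IN ISOTROPIC CONTACT PROBLEMS WITH FRICTION

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

The set on which an elastic body touches its support is one of the unknowns of a contact problem. In the plane it is customary to suppose that this set consists of finitely many intervals. Haslinger and Tvrdý [1, Theorem 2.2] state their $O(h)$ estimate for the problem with a given friction under this hypothesis; cf. also [2]. The frictionless estimate is now known not to need it [3]. But the hypothesis also underlies the usual description of corner singularities, in which one boundary condition is prescribed on each side of the corner.

The evidence has been in its favour. Finiteness was proved for the Laplace operator by Lewy [4] and, in polygons, by Apel and Nicaise [5]. The coincidence set in plane elasticity was studied by Kinderlehrer [6]. At the tip of an interface crack between isotropic bodies, where the linear solution oscillates, one contact zone removes the oscillation (Comninou [7]).

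We show that the hypothesis is false for homogeneous isotropic bodies, and we describe what takes its place. All results concern a vertex at which the contact boundary meets the clamped boundary.

**Two bodies.** Let a right-angled block rest on a base with a straight edge, both being bonded to a rigid corner. Let both be made of the same material, with Poisson's ratio $1/4$ in plane strain or $1/3$ in plane stress. Arbitrary isotropic materials are allowed if the block is soft enough, and so are nearby angles and moduli. For every load and every bounded given friction, the solution behaves at the vertex like
$$k\,U^*(tx),\qquad\text{where}\qquad U^*(qx)=q^\gamma U^*(x).$$
The field $U^*$ and the numbers $q,\gamma\in(0,1)$ depend only on the corner. The data determine only the intensity $k\ge0$ and the phase $t$. For an open dense set of body forces (in $L^{3/2}$ for the material named above) we have $k>0$, and then contact and separation alternate infinitely often. If $k>0$ in the absence of friction, they also do so for every solution with sufficiently small Coulomb friction.

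**A rigid foundation.** This is the problem of [1]. For every isotropic material we construct analytic surface tractions on a triangle for which the solution belongs to $H^2\cap C^1$ and has infinitely many contact zones. The angle may be any acute angle if there is no friction, and any obtuse angle if the given friction is bounded away from zero.

The zones resemble Moffatt's eddies [8], but they arise from a nonlinear problem. We use a positivity condition on two vertical lines of the complex plane to reduce that problem to a flow in two dimensions. This idea comes from the work of Smith [9] on periodic orbits and from the theory of inertial manifolds [10].

## 1. SETTING OF THE PROBLEM

Let $\Omega^1,\Omega^2$ be disjoint bounded polygonal Lipschitz domains adjacent along $\Gamma_K=(0,\ell)\times\{0\}$, and let $\Omega=\Omega^1\cup\Omega^2$. The rest of the boundary is divided into $\Gamma_u$ and $\Gamma_\tau$, each a finite union of segments. With a suitable unit of length, we suppose that in the disc $r<1$ about the origin $O$ the bodies coincide with the sectors
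$$W^1=\{0<\theta<\alpha_1\},\qquad W^2=\{-\alpha_2<\theta<0\},$$
and that their sides $\theta=\alpha_1$, $\theta=-\alpha_2$ belong there to $\Gamma_u$. For a *rigid foundation* we omit $\Omega^2$ and put $u^2=0$.

Each body is homogeneous and isotropic:
$$\tau(u)=2\mu\,\varepsilon(u)+\mu\frac{3-\kappa}{\kappa-1}(\operatorname{div}u)I,\qquad \mu=\mu_i>0,\quad\kappa=\kappa_i>1 .$$
In terms of Poisson's ratio $\nu$, we have $\kappa=3-4\nu$ in plane strain and $\kappa=(3-\nu)/(1+\nu)$ in plane stress.

On $\Gamma_K$ we denote the gap by $[v]=v^1_2-v^2_2$ and the slip by $v_t=v_1^1-v_1^2$. Set
$$V=\{v\in (H^1(\Omega))^2\mid v=0\text{ on }\Gamma_u\},\qquad K=\{v\in V\mid [v]\ge0\},$$
$$a(u,v)=\int_\Omega\tau(u):\varepsilon(v)\,dx,\quad L(v)=\int_\Omega F\cdot v\,dx+\int_{\Gamma_\tau}P\cdot v\,ds,\quad j(v)=\int_{\Gamma_K}g|v_t|\,ds .$$
Here $F\in (L^s(\Omega))^2$ with some $s>1$, $P\in (L^2(\Gamma_\tau))^2$ and $0\le g\in L^\infty(\Gamma_K)$.

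**Definition 1.1.** The solution of the problem with a given friction is the element $u\in K$ satisfying
$$a(u,v-u)+j(v)-j(u)\ge L(v-u)\qquad\forall v\in K.\tag{$\mathcal P$}$$

We shall repeatedly use the Lions–Stampacchia theorem [11, Chapter I]. A variational inequality in a Hilbert space, with a bounded coercive bilinear form and a proper convex lower semicontinuous functional, has a unique solution. This solution is a Lipschitz function of the right-hand side. The form need not be symmetric.

Thus $u$ exists, and it depends continuously on $(F,P,g)$. There are a pressure $p$ and a friction force $T$, $|T|\le g$, such that
$$a(u,v)=L(v)+\langle p,[v]\rangle+\langle T,v_t\rangle\qquad\forall v\in V,\tag{1.1}$$
$$[u]\ge0,\qquad p\ge0,\qquad p\,[u]=0 .\tag{1.2}$$
The last equality means that $\langle p,\eta[u]\rangle=0$ for all $\eta$. Throughout, $\eta=\eta(r)$ denotes a smooth function with $0\le\eta\le1$ and with compact support in the open interval under consideration.

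A point of $\Gamma_K$ is a *transition point* if it has no neighbourhood on which $[u]=0$ and none on which $[u]>0$. These relations are understood up to sets of zero capacity. On an interval free of transition points, either $[u]$ or $p$ vanishes identically.

**Definition 1.2.** We say that $u$ has a *cascade* at $O$ if there is $\vartheta\in(0,1)$ such that, for all small $\rho>0$, neither $[u]$ nor $p$ vanishes identically on $(\vartheta\rho,\rho)$.

In this case $(\rho,\ell)$ contains at least $\mathrm{const}\cdot\log(1/\rho)$ transition points as $\rho\to0$.

## 2. THE LINEAR PROBLEM IN AN INFINITE CORNER

Let $W=W^1\cup W^2$, or $W=W^1$ for a rigid foundation. On the half-line $\theta=0$ we consider two tangential conditions:

- *sliding*, $\tau_{12}=0$;
- *sticking*, $u_t=0$, for a rigid foundation only.

For real $b$, let $E_b$ be the space of fields which vanish on the clamped sides, satisfy $u_t=0$ in the sticking case, and have the finite norm
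$$\|u\|_b^2=\int_W r^{-2b}\big(|\nabla u|^2+r^{-2}|u|^2\big)\,dx .$$
Their gaps form the space $X_b$ of those $v$ for which $r^{-b}v$, as a function of $\log r$, belongs to $H^{1/2}(\mathbb R)$. Pressures and loads are taken in
$$Y_b=(X_{-b})',\qquad Z_b=(E_{-b})'.$$
Multiplication by $r^k$ raises the index of each of these spaces by $k$. If $b_1<b_2$, then $E_{b_1}+E_{b_2}$ consists of the fields which belong to $E_{b_1}$ near $O$ and to $E_{b_2}$ near infinity.

We say that $u$ has the *load* $f$ and the *pressure* $p$ if
$$a(u,v)=\langle f,v\rangle+\langle p,[v]\rangle\tag{2.1}$$
for all $v\in E_0$ vanishing near $O$ and near infinity. The form $a$ is now taken over $W$. A number $\lambda\in\mathbb C$ is an *eigenvalue* if some field $r^\lambda\phi(\theta)\ne0$, subject to the same constraints, has zero load and zero pressure.

We need two facts from Kondrat'ev's theory [12], [13, Chapters 5, 6].

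**(L1)** If there is no eigenvalue with $\operatorname{Re}\lambda=b$, then for each $f\in Z_b$ there is a unique $R_bf\in E_b$ with load $f$ and zero pressure. The operator $R_b$ is bounded and is given by the Mellin transform along that line.

**(L2)** Let the lines $\operatorname{Re}\lambda=b_1,b_2$ be free of eigenvalues. The fields in $E_{b_1}+E_{b_2}$ with zero load and zero pressure form a space $\mathcal N$, spanned by the power solutions with $b_1<\operatorname{Re}\lambda<b_2$. Logarithmic factors occur only for multiple eigenvalues.

For $p\in Y_b$, let $G_bp\in E_b$ be the field with zero load and pressure $p$ given by (L1), and put $C_bp=[G_bp]$. If $\lambda$ is not an eigenvalue, the pressure $r^{\lambda-1}$ produces a unique field of degree $\lambda$. We write its gap as $c(\lambda)r^\lambda$ and call $c$ the *compliance*. Thus $C_b$ is the Mellin multiplier with the symbol $c$ on the line $\operatorname{Re}\lambda=b$.

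The determinants in the next lemma are classical; cf. [14].

**Lemma 2.1.** *For one body with the angle $\alpha$,*
$$c(\lambda)=\beta\,\frac{M(\lambda)}{\lambda D(\lambda)} .$$
*In the sliding case $\beta=(\kappa+1)/(2\mu)$ and*
$$M=\kappa\sin2\lambda\alpha-\lambda\sin2\alpha,\qquad D=1+\kappa^2+2\kappa\cos2\lambda\alpha-4\lambda^2\sin^2\alpha .\tag{2.2}$$
*In the sticking case $\beta=2/(\mu(\kappa+1))$ and*
$$M=\kappa^2\sin^2\lambda\alpha-\lambda^2\sin^2\alpha,\qquad D=\kappa\sin2\lambda\alpha+\lambda\sin2\alpha .\tag{2.3}$$
*The non-zero eigenvalues are the non-zero roots of $D$, with their multiplicities. An eigenfunction has a non-zero gap if $M(\lambda)\neq0$. For two bodies the compliances are added and the eigenvalues are taken together.*

*Proof.* We use the Kolosov–Muskhelishvili formulas [15], with $z=x_1+ix_2$:
$$2\mu(u_1+iu_2)=\kappa\varphi-z\overline{\varphi'}-\overline\psi,\qquad \tau_{22}-i\tau_{12}=\partial_1\big(\varphi+z\overline{\varphi'}+\overline\psi\big).\tag{2.4}$$
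For real $\lambda\ne0$, the solutions of degree $\lambda$ are given by $\varphi=Az^\lambda$, $\psi=Bz^\lambda$. Clamping means that $\bar B=\kappa Ae^{2i\lambda\alpha}-\lambda\bar Ae^{2i\alpha}$. At $z=1$ we then have
$$\lambda^{-1}(\tau_{22}-i\tau_{12})=(1+\kappa e^{2i\lambda\alpha})A+\lambda(1-e^{2i\alpha})\bar A=(\kappa+1)A-2\mu(u_1+iu_2).$$
Hence $u_1,u_2,\tau_{12}/\lambda,\tau_{22}/\lambda$ are linear forms in $(\operatorname{Re}A,\operatorname{Im}A)$ whose coefficients are entire in $\lambda$. If we let these two parameters be complex, we obtain all solutions for complex $\lambda\ne0$.

Up to constant factors, $D$ is the determinant formed by the tangential condition and $\tau_{22}/\lambda$, and $M$ is the one formed by the tangential condition and $u_2$. Since $p=-\tau_{22}$, Cramer's rule gives the assertions. The second body is treated by reflection. ∎

**Definition 2.1.** A number $b$ is *admissible* if the line $\operatorname{Re}\lambda=b$ contains no eigenvalue and $\operatorname{Re}c>0$ on it.

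By Lemma 2.1, $\lambda c(\lambda)\to\pm ic_\infty$ with $c_\infty>0$ as $\operatorname{Im}\lambda\to\pm\infty$, uniformly in vertical strips. For admissible $b$ it follows that $\operatorname{Re}c(b+i\xi)\ge\mathrm{const}/(1+|\xi|)$. Plancherel's theorem gives
$$\langle p,r^{-2b}C_bp\rangle\ge c_0\|p\|^2_{Y_b}\qquad\forall p\in Y_b,\quad c_0>0.\tag{2.5}$$

The number $0$ is admissible. Indeed, Korn's inequality on the annuli $2^k<r<2^{k+1}$ shows that $a$ is coercive on $E_0$, and $c(i\xi)>0$ by Lemma 2.1.

**Definition 2.2.** Numbers $0\le b_1<b_2$ satisfy *condition* (C) if

1. both are admissible;
2. the strip $b_1<\operatorname{Re}\lambda<b_2$ contains exactly two eigenvalues, counted with multiplicity, and they are non-real poles of $c$;
3. $c>0$ on $[b_1,b_2]$.

This condition will be verified in Sections 5 and 6.

## 3. SELF-SIMILAR SOLUTIONS OF THE CONTACT PROBLEM

By a *corner solution with the load* $f$ we mean a field satisfying (2.1) and (1.2) for $0<r<\infty$. Suppose that (C) holds. Let $\mathcal S$ be the set of all corner solutions in $E_{b_1}+E_{b_2}$ with zero load. It is a cone, invariant under the dilations $U\mapsto U(t\,\cdot)$. By (L2), $\dim\mathcal N=2$.

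**Lemma 3.1.** *There is a positively homogeneous bi-Lipschitz mapping of $\mathcal S$ onto $\mathcal N$.*

*Proof.* Let $U\in E_{b_1}+E_{b_2}$ have zero load and the pressure $p$. By (2.1), $p\in Y_{b_1}+Y_{b_2}$. Hence
$$\sigma=\frac{p}{r^{2b_1}+r^{2b_2}}\in\Sigma:=Y_{-b_1}\cap Y_{-b_2},$$
and
$$U=h+G_{b_1}(r^{2b_1}\sigma)+G_{b_2}(r^{2b_2}\sigma),\qquad h\in\mathcal N .$$
This formula is a linear isomorphism between such fields $U$ and the pairs $(h,\sigma)\in\mathcal N\times\Sigma$. We have $[U]=[h]+\mathcal A\sigma$, where
$$\mathcal A\sigma=C_{b_1}(r^{2b_1}\sigma)+C_{b_2}(r^{2b_2}\sigma)\in X_{b_1}+X_{b_2}=\Sigma'.$$
Applying (2.5) to each term, we get
$$\langle\sigma,\mathcal A\sigma\rangle\ge c_0\big(\|\sigma\|^2_{Y_{-b_1}}+\|\sigma\|^2_{Y_{-b_2}}\big).$$

Letting $\eta\to1$, we see that (1.2) is equivalent to $\sigma\ge0$, $[U]\ge0$, $\langle\sigma,[U]\rangle=0$. This is the variational inequality
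$$\sigma\ge0,\qquad\langle\sigma'-\sigma,\mathcal A\sigma+[h]\rangle\ge0\quad\forall\sigma'\in\Sigma,\ \sigma'\ge0 .$$
For each $h$ it has exactly one solution, which is Lipschitz and positively homogeneous in $h$. So $U\mapsto h$ is the required mapping. ∎

**Theorem 3.1.** *Let (C) hold. There exist $U^*\in\mathcal S$, $q\in(0,1)$ and $\gamma\in(b_1,b_2)$ such that*
$$U^*(qx)=q^\gamma U^*(x),\qquad \mathcal S=\{kU^*(t\,\cdot)\mid k\ge0,\ q<t\le1\}.\tag{3.1}$$
*Neither the gap nor the pressure of $U^*$ vanishes identically. In particular, $U^*$ has a cascade at $O$.*

*Proof.* By Lemma 3.1 the rays of $\mathcal S$ form a circle. The dilations act on it as a continuous flow, with the time $\log t$.

This flow has no stationary point. Such a point would be a field $U\ne0$ homogeneous of a real degree $\lambda$, necessarily in $(b_1,b_2)$. Its pressure would be $p_0r^{\lambda-1}$, with $p_0\ne0$ because $\lambda$ is not an eigenvalue. Its gap $c(\lambda)p_0r^\lambda$ would be non-zero too, contrary to (1.2).

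Each orbit is therefore a locally injective image of the line, and so it is open in the circle. By connectedness there is only one orbit, and by compactness it is periodic. This gives (3.1) with some real $\gamma$. Summing the norms over the annuli $q^{k+1}<r<q^k$, $k\in\mathbb Z$, we find $b_1<\gamma<b_2$.

The average $\int_q^1t^{-\gamma}U^*(tx)\,dt/t$ is homogeneous of degree $\gamma$ and has zero load. Its pressure and gap are $\bar p\,r^{\gamma-1}$ and $c(\gamma)\bar p\,r^\gamma$, where $c(\gamma)>0$. The pressure and the gap of $U^*$ are non-negative, so if one of them vanishes identically, then $\bar p=0$ and both do. In that case $U^*$ is a non-zero element of $\mathcal N$ with zero gap. This is excluded by part 2 of (C) and Lemma 2.1. ∎

The next lemma is an adaptation of Lewy's argument [4].

**Lemma 3.2.** *Let $u$ be a corner solution with zero load in an annulus $r_1<r<r_2$. Then $u$ is locally of class $C^1\cap H^2$ up to the boundary of each body. It is analytic up to the boundary, except at a discrete subset of $(r_1,r_2)$ on the axis $\theta=0$. This subset contains all transition points.*

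*Proof.* Analyticity in the interior and at the clamped sides is classical. Reflect $W^2$ into the upper half-plane and work near the axis.

In each body put $\omega=z\varphi'+\psi$. Then (2.4) reads
$$2\mu(u_1+iu_2)=\kappa\varphi-\bar\omega-2ix_2\overline{\varphi'}.\tag{3.2}$$
The function $\varphi'$ is a combination of $\operatorname{div}u$ and $\operatorname{curl}u$, so it is locally square integrable. By Cauchy's estimates, $x_2\varphi'$ is locally in $H^1$ and has zero trace. Hence $\varphi,\omega$ are locally in $H^1$, and on the axis
$$2\mu(u_1+iu_2)=\kappa\varphi-\bar\omega,\qquad\tau_{22}-i\tau_{12}=\varphi'+\overline{\omega'} .$$

In the sliding case $\omega-\varphi$ extends holomorphically across the axis, and we put $h^i=\frac{\kappa+1}{4\mu}\operatorname{Im}(\varphi+\omega)+\mathrm{const}$. In the sticking case $\omega-\kappa\varphi$ extends, and we put $h^1=\frac1{2\mu}\operatorname{Im}(\kappa\varphi+\omega)$. In both cases $h^i=u_2^i$ on the axis, and $\partial_2h^i$ is a negative constant times $p$.

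Thus $h=\sum h^i$ solves the scalar Signorini problem with zero obstacle, and it is $C^1$ up to the axis [16]. Each $h^i$ differs from a multiple of $h$ by a harmonic function with zero normal derivative.

Put $H=\partial_1h-i\partial_2h$. On the axis $\partial_1h\,\partial_2h=0$, so $H^2$ is real there and extends holomorphically. Unless $H\equiv0$, which is a trivial case, its zeros are isolated. They include the transition points. Away from them, $H$ extends holomorphically, and so do $\varphi$ and $\omega$. Near a zero $x_0$, (3.2) gives $\nabla^2u=O(|z-x_0|^{-1/2})$. ∎

Consequently $U^*$ has a finite positive number of transition points in each period.

## 4. BEHAVIOUR OF THE SOLUTION OF $(\mathcal P)$ AT THE VERTEX

Throughout this section we consider the sliding case and assume that
$$\text{(C) holds with }b_1=0,\ b_2=b<1,\qquad\text{and}\qquad s=\frac2{2-b}.\tag{4.1}$$
Put $B_\rho=W\cap\{r<\rho\}$ and $|w|_\rho=\|\nabla w\|_{L^2(B_\rho)}$. By Section 3, the set $\mathcal S_1=\{U\in\mathcal S\mid |U|_1=1\}$ is compact, and
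$$|U|_\rho\ge(q\rho)^\gamma|U|_1\qquad\forall U\in\mathcal S,\ \rho\le1.\tag{4.2}$$
Since $a$ is coercive on $E_0$, each load in $Z_0$ has exactly one corner solution in $E_0$, and this solution is a Lipschitz function of the load.

**Lemma 4.1.** *Let $w\in E_0$ be a corner solution with a load $f\in Z_b$. There is exactly one $U=U[w]\in\mathcal S$ with $w-U\in E_b$, and*
$$\|w-U\|_b\le C\|f\|_{Z_b}.\tag{4.3}$$
*If $w_n\to w$ in $E_0$, where the $w_n$ are corner solutions with loads bounded in $Z_b$, then $U[w_n]\to U[w]$.*

*Proof.* Let $p$ be the pressure of $w$. We look for $U$ in the form
$$U=w-R_bf+G_b\sigma,\qquad\sigma\in Y_b .$$
This field has zero load and the pressure $p+\sigma$. On $Y_b$ define
$$J(\sigma)=\sup_\eta\,\langle p+\sigma,\eta r^{-2b}[w]\rangle\quad\text{if }p+\sigma\ge0,\qquad J(\sigma)=+\infty\quad\text{otherwise}.$$
The functional $J$ is convex, lower semicontinuous and non-negative, and $J(0)=0$. By (2.5) there is $\sigma\in Y_b$ such that
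$$\langle\sigma'-\sigma,\ r^{-2b}(C_b\sigma-[R_bf])\rangle+J(\sigma')-J(\sigma)\ge0\qquad\forall\sigma'\in Y_b .$$
The choice $\sigma'=0$ yields $\|\sigma\|_{Y_b}\le C\|f\|_{Z_b}$, hence (4.3).

Let $\zeta\in Y_b$ have compact support in $(0,\infty)$ and satisfy $p+\sigma+\zeta\ge0$. Then $J(\sigma+\zeta)-J(\sigma)=\langle\zeta,r^{-2b}[w]\rangle$, so that
$$\langle\zeta,r^{-2b}[U]\rangle\ge0 .$$
Taking $\zeta\ge0$ we get $[U]\ge0$. Taking $\zeta=-\eta(p+\sigma)$ we get $(p+\sigma)[U]=0$. Hence $U\in\mathcal S$.

For uniqueness, let $U,U'\in\mathcal S$ and $U-U'\in E_b$. Then $U-U'=G_b\sigma$, where $\sigma\in Y_b$ is the difference of the pressures. By (1.2), $\langle\sigma,\eta r^{-2b}C_b\sigma\rangle\le0$. Letting $\eta\to1$ and using (2.5), we obtain $\sigma=0$.

Finally, by (4.3) the sequence $U[w_n]$ is bounded in $\mathcal S$, hence relatively compact. Every limit point $U'$ satisfies $w-U'\in E_b$, again by (4.3). So $U'=U[w]$. ∎

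**Lemma 4.2.** *There is $\delta_0>0$ with the following property. Let $w$ satisfy (1.1) in $B_1$, with a body force $F$, a pressure $p$ and any friction force. If*
$$|w-U|_1\le\delta_0\ \text{ for some }U\in\mathcal S_1,\qquad\|F\|_{L^s(B_1)}\le\delta_0,$$
*then neither $[w]$ nor $p$ vanishes identically on $(q^2,1)$.*

*Proof.* The pressure is determined by test fields with $v_t=0$, so it depends continuously on $(w,F)$. If the assertion failed, compactness would give $U\in\mathcal S_1$ whose gap or pressure vanishes on $(q^2,1)$, hence everywhere by (3.1). This contradicts Theorem 3.1. ∎

Fix a smooth function $\chi(r)\in[0,1]$, equal to $1$ for $r\le1/2$ and to $0$ for $r\ge3/4$.

**Theorem 4.1.** *Assume (4.1), and let $u$ solve $(\mathcal P)$. There is a unique field $U=kU^*(t\,\cdot)\in\mathcal S$ such that $\chi u-U\in E_b$. In particular,*
$$|u-U|_\rho=O(\rho^{b})\quad\text{as }\rho\to0,\qquad\text{where }b>\gamma .$$
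*The field $U$ depends continuously on $(F,P,g)\in L^s\times L^2\times L^\infty$. If $k>0$, then $u$ has a cascade at $O$.*

*Proof.* Friedrichs' inequality on circular arcs gives $\chi u\in E_0$. By (1.1), $\chi u$ is a corner solution with the pressure $\chi p$ and the load $f'+f''$, where
$$\langle f',v\rangle=a(\chi u,v)-a(u,\chi v),\qquad\langle f'',v\rangle=\int\chi F\cdot v\,dx+\langle\chi T,v_t\rangle .\tag{4.4}$$
The load $f'$ is supported in $1/2\le r\le3/4$. Its norms in $Z_0$ and $Z_b$ are at most $C|u|_1$.

Sobolev's inequality on dyadic annuli gives $\|v\|_{L^{2/b}}\le C\|v\|_{-b}$, and $2/b$ is the exponent conjugate to $s$. The trace inequality gives $\int_0^\infty r^{2b-1}v_t^2\,dr\le C\|v\|_{-b}^2$. Since $\int_0^1r^{1-2b}dr<\infty$, we obtain
$$\|f''\|_{Z_b}\le C\big(\|F\|_{L^s}+\|g\|_{L^\infty}\big).$$
Lemma 4.1 now gives all assertions but the last.

Let $k>0$. The field $u(\rho\,\cdot)$ has the body force $\rho^2F(\rho\,\cdot)$, and
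$$\|\rho^2F(\rho\,\cdot)\|_{L^s(B_1)}=\rho^b\|F\|_{L^s(B_\rho)} .\tag{4.5}$$
By (4.2), the field $u(\rho\,\cdot)/|U|_\rho$ is within $O(\rho^{b-\gamma})$ of $\mathcal S_1$, and its body force is $O(\rho^{b-\gamma})$. So Lemma 4.2 applies for all small $\rho$. ∎

**Theorem 4.2.** *Assume (4.1) and fix any $P$ and $g$. The set of body forces for which $k>0$ is open and dense in $(L^s(\Omega))^2$.*

*Proof.* Openness follows from Theorem 4.1.

To prove density, we first find $H\in (L^2(W))^2$, supported in an annulus, whose corner solution $z_H\in E_0$ does not belong to $E_b$. The field $\chi U^*$ is a corner solution whose load is supported in an annulus, and $U[\chi U^*]=U^*$. Approximate this load in $Z_0\cap Z_b$ by square integrable body forces supported in a slightly larger annulus. By Lemma 4.1, a close enough approximation $H$ has $U[z_H]\neq0$, as required.

Now let $k=0$ for the body force $F$, so that $\chi u\in E_b$. Fix $\epsilon>0$, and let $u_\rho$ solve $(\mathcal P)$ with
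$$F_\rho=F+\epsilon\rho^{b-2}H(\cdot/\rho).$$
Then
$$\|F_\rho-F\|_{L^s}=\epsilon\|H\|_{L^s},\qquad\|\chi(u_\rho-u)\|_0\le C\rho^b .$$
It suffices to show that $U[\chi u_\rho]\ne0$ for some small $\rho$. Suppose not.

By (4.3), the fields $z_\rho=\rho^{-b}(\chi u_\rho)(\rho\,\cdot)$ are then bounded in $E_b$. Along a sequence $\rho\to0$ they converge weakly to some $z\in E_b$. They differ from $\rho^{-b}(\chi u)(\rho\,\cdot)$ by fields bounded in $E_0$. Moreover, $\rho^{-b}(\chi u)(\rho\,\cdot)\to0$ on every annulus, because $\chi u\in E_b$. Hence $z\in E_0$.

On every annulus the load of $z_\rho$ tends strongly to $\epsilon H$. Indeed, the contribution of $F$ tends to zero as in (4.5), and the friction force is $O(\rho^{1-b})$.

Test the difference of the equations for $z_\rho$ and $z_{\rho'}$ with $\eta^2(z_\rho-z_{\rho'})$. The pressure term is non-positive by (1.2). Korn's inequality and Rellich's theorem show that $z_\rho\to z$ strongly in $H^1$ on every annulus. So $z$ is a corner solution with the load $\epsilon H$. By uniqueness in $E_0$, $z=\epsilon z_H\notin E_b$, a contradiction. ∎

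We turn to Coulomb's law with a coefficient $\mathcal F>0$; cf. [17]. A solution is an element $u\in K$ satisfying $(\mathcal P)$ with $j(v)=\mathcal F\langle p,|v_t|\rangle$, where $p$ is the pressure of $u$ itself. It satisfies (1.1) and (1.2) with $|T|\le\mathcal Fp$. The friction force may now be as singular as the pressure, so it is no longer a term of lower order. We do not discuss the existence of such solutions.

**Theorem 4.3.** *Assume (4.1). Let $(F,P)$ be such that the solution $u^0$ of $(\mathcal P)$ with $g=0$ has $k>0$. Then there is $\mathcal F_0>0$ such that every solution with Coulomb friction $\mathcal F\le\mathcal F_0$ has a cascade at $O$.*

*Proof.* We first find $\vartheta\in(0,1/2)$ and $0<\epsilon\le\delta\le\delta_0$ with the following property. Suppose that $w$ satisfies (1.1), (1.2) in $B_1$ and that
$$|T|\le\epsilon p,\qquad\|F\|_{L^s(B_1)}\le\epsilon,\qquad|w-U|_1\le\delta\ \text{ for some }U\in\mathcal S_1.\tag{4.6}$$
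Then there is $U'\in\mathcal S$ with
$$|w-U'|_\vartheta\le\delta|U'|_\vartheta,\qquad|U'|_\vartheta\ge\vartheta^b.\tag{4.7}$$

Below, $C$ does not depend on $\epsilon,\delta,\vartheta\le1$. Split the load of $\chi w$ as in (4.4). Test fields with $v_t=0$ give $\|\chi p\|_{Y_0}\le C$. Since
$$|\langle\chi T,v_t\rangle|\le\epsilon\langle\chi p,|v_t|\rangle\le C\epsilon\|v\|_0,$$
we have $\|f''\|_{Z_0}\le C\epsilon$. Let $w'\in E_0$ be the corner solution with the load $f'$, and put $U'=U[w']$. Then
$$\|\chi w-w'\|_0\le C\epsilon,\qquad\|w'-\chi U\|_0\le C\delta,\qquad\|f'\|_{Z_b}\le C .$$
We have $U[\chi U]=U$, and $\mathcal S_1$ is compact. By the last part of Lemma 4.1, we can therefore fix $\delta$ so small that always $|U'|_1\ge1/2$. From (4.2) and (4.3),
$$|U'|_\vartheta\ge\tfrac12(q\vartheta)^\gamma,\qquad|w-U'|_\vartheta\le C(\vartheta^b+\epsilon).$$
As $\gamma<b$, we obtain (4.7) by choosing first $\vartheta$ and then $\epsilon$.

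By (4.5) and (4.7), the field $w(\vartheta\,\cdot)/|U'|_\vartheta$ again satisfies (4.6). By induction and Lemma 4.2, neither the gap nor the pressure of $w$ vanishes identically on any interval $(q^2\vartheta^n,\vartheta^n)$. So (4.6) implies a cascade.

It remains to start the induction. For a solution $u$ with Coulomb friction, the choice $v=0$ gives $a(u,u)\le L(u)$. Thus $u$ and $p$ are bounded independently of $\mathcal F$. Comparing the inequalities for $u$ and $u^0$, we get
$$a(u-u^0,u-u^0)\le\mathcal F\langle p,|u^0_t|\rangle\le C\mathcal F .$$
Let $U^0=U[\chi u^0]$. As in Theorem 4.1, choose $\rho$ so small that $u^0(\rho\,\cdot)/|U^0|_\rho$ satisfies (4.6) with $\delta/2$ in place of $\delta$. Then $u(\rho\,\cdot)/|U^0|_\rho$ satisfies (4.6) for all small $\mathcal F$. ∎

## 5. CONTACT OF TWO ISOTROPIC BODIES

**Theorem 5.1.** *Let $\alpha_1=\pi/2$ and $\alpha_2=\pi$. Condition (C) holds with $b_1=0$, $b_2=b$ in each of the following cases:*

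(i) *$\kappa_1=\kappa_2=2$ and $\mu_1\le\mu_2$, with $b=2/3$;*

(ii) *$\kappa_1,\kappa_2>1$ are arbitrary and $\mu_1/\mu_2$ is small enough, with some $b\in(1/2,1)$.*

*It persists under small changes of $\alpha_i,\kappa_i,\mu_i$. Hence Theorems 4.1–4.3 apply in all these cases.*

*Proof.* By Lemma 2.1, $c=\beta_1c_1+\beta_2c_2$, where
$$c_1=\frac{\kappa_1\sin\pi\lambda}{\lambda D_1},\qquad D_1=1+\kappa_1^2+2\kappa_1\cos\pi\lambda-4\lambda^2,$$
$$c_2=\frac{\kappa_2\sin2\pi\lambda}{\lambda D_2},\qquad D_2=1+\kappa_2^2+2\kappa_2\cos2\pi\lambda .$$

In the strip $0<\operatorname{Re}\lambda<1$ the roots of $D_2$ are $\frac12\pm\frac i{2\pi}\log\kappa_2$. They are simple, and they are poles of $c_2$. In the same strip $\operatorname{Im}D_1\ne0$ off the real axis, and $D_1$ decreases on $[0,1]$. Hence part 2 of (C) holds whenever $1/2<b<1$ and $D_1(b)>0$.

By symmetry it suffices to consider $\lambda=b+i\xi$ with $\xi\geq0$. We write $x=\pi\xi$.

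(i) Here $D_1(2/3)=11/9$ and $\beta_1\ge\beta_2$. It is enough to show that $c_1$ and $c_1+c_2$ are positive on $[0,2/3]$ and have positive real parts on the line $\operatorname{Re}\lambda=2/3$.

On the real segment this is evident for $c_1$, and for $c_1+c_2$ if $\lambda\le1/2$. For $1/2<\lambda\le2/3$ put $m=-\cos\pi\lambda>0$. Then $D_2=1+8m^2$ and $0<D_1<4-4m$. The sum $c_1+c_2$ has the sign of
$$D_2-2mD_1>(1-4m)^2\ge0 .$$

On the line put $y=\sinh^2x$ and $\Phi_i=\sqrt3\operatorname{Re}\big(\sin(2\alpha_i\lambda)\,\overline{\lambda D_i}\big)$, so that
$$\operatorname{Re}c_i=\frac{2\Phi_i}{\sqrt3\,|\lambda|^2|D_i|^2}.$$
Direct computation gives
$$D_1=\tfrac{29}9-2\cosh x+4\xi^2-i\big(2\sqrt3\sinh x+\tfrac{16}3\xi\big),\qquad|D_2|^2=9+24y+64y^2,$$
$$\Phi_1=\tfrac{11}9+\tfrac{29}9(\cosh x-1)+12\xi^2\cosh x+\tfrac{\sqrt3}2\,\xi\sinh x\,\big(8\cosh x+\tfrac13-4\xi^2\big),$$
$$\Phi_2=-3-10y+\sqrt3\,\xi\sinh2x\,\big(\tfrac32+8y\big).$$

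We have $4\xi^2\le\cosh x$ and $x\cosh x\ge\sinh x$. Hence the last term of $\Phi_1$ is at least $\frac{7\sqrt3}{2\pi}y\ge1.9y$, and in particular $\Phi_1>0$. Likewise $\sqrt3\,\xi\sinh2x\ge y$, so
$$\Phi_2\ge-3-8.5y+8y^2 .$$
For $x\ge1$ we have $y>1.38$, and the right-hand side is positive.

It remains to consider $x\le1$ with $\Phi_2<0$. Then $\cosh x<1.55$ and $y\le1.39x^2$. The second and third terms of $\Phi_1$ are therefore at least $1.25y$ and $0.85y$. Also $0\le\operatorname{Re}D_1\le11/9$ and $|\operatorname{Im}D_1|\le5.17\sinh x$. Thus
$$\Phi_1\ge1.2+4y,\qquad|D_1|^2\le1.5+27y,$$
and
$$\Phi_1|D_2|^2+\Phi_2|D_1|^2\ge6.3-28.95y-44.7y^2+472y^3 .$$
This is positive, since the inequality of arithmetic and geometric means gives $5+200y^3\ge29y$ and $1+200y^3\ge45y^2$.

(ii) On the line $\operatorname{Re}\lambda=1/2$ we have $\sin\pi\lambda=\cosh x$ and
$$\operatorname{Re}(\lambda D_1)=\tfrac12\kappa_1^2+6\xi^2+2\kappa_1\xi\sinh x>0 .$$
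Hence, for some $b$ slightly greater than $1/2$, we have $D_1(b)>0$ and $\operatorname{Re}c_1\ge\mathrm{const}/(1+|\lambda|)$ on $[0,b]$ and on the line $\operatorname{Re}\lambda=b$. On these sets $|c_2|\le C/(1+|\lambda|)$. So (C) holds if $\beta_2/\beta_1$ is small.

Finally, the limits of $\lambda c(\lambda)$ as $\operatorname{Im}\lambda\to\pm\infty$ are locally uniform in the parameters, and the eigenvalues in the strip remain bounded. Persistence follows by continuity and Rouché's theorem. ∎

## 6. CONTACT WITH A RIGID FOUNDATION

For one body we apply Theorem 3.1 in strips far to the right.

**Lemma 6.1.** *Let $\kappa>1$ be arbitrary. In the sliding case let $0<\alpha<\pi/2$ and $d_n=(n+\frac12)\pi/\alpha$. In the sticking case let $\pi/2<\alpha<\pi$ and $d_n=(n+\frac34)\pi/\alpha$. Then $b_1=d_n$, $b_2=d_{n+1}$ satisfy (C) for all large integers $n$.*

*Proof.* Let $\lambda=d_n+i\xi$ with $\xi\ge0$, and put $x=2\alpha\xi$. In the sliding case
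$$-\frac M\lambda=\sin2\alpha+\frac{i\kappa\sinh x}\lambda,\qquad-D=4\lambda^2\sin^2\alpha+2\kappa\cosh x-1-\kappa^2 .$$
In the sticking case
$$-\frac M\lambda=\lambda\sin^2\alpha-\frac{\kappa^2}{2\lambda}+\frac{i\kappa^2\sinh x}{2\lambda},\qquad-D=\kappa\cosh x+\lambda|\sin2\alpha| .$$
For large $n$, all four numbers have positive real part and non-negative imaginary part. For the second one we use $2\kappa\cosh x\ge x^2\ge4\xi^2\sin^2\alpha$. The quotient of two such numbers has positive real part, so $d_n$ is admissible.

Apply the argument principle to $-D$ in a tall rectangle between the lines $\operatorname{Re}\lambda=d_n,d_{n+1}$. On the vertical sides $\operatorname{Re}(-D)>0$, and at their ends $\arg(-D)$ is close to zero. On the upper and lower sides $D$ is asymptotic to a constant multiple of $e^{\mp2i\lambda\alpha}$, so each contributes approximately $2\pi$. The strip therefore contains exactly two roots.

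For large real $\lambda$, both $M$ and $D$ are negative. So the roots are not real, and $c>0$ on $[d_n,d_{n+1}]$.

At a common root of $M$ and $D$, one of the two equations gives $|\sin2\lambda\alpha|=O(|\lambda|)$, while the other forces $|\cos2\lambda\alpha|$ to be of the order $|\lambda|^2$. This is impossible for large $|\lambda|$. Hence the two roots are poles of $c$. ∎

**Theorem 6.1.** *Let $\Omega$ be a triangle with the sides $\Gamma_K,\Gamma_u,\Gamma_\tau$, made of any homogeneous isotropic material and supported by a rigid foundation. Let $\alpha$ be the angle at the vertex $O$ between $\Gamma_K$ and $\Gamma_u$. Suppose that either*

(i) *$g=0$ and $\alpha<\pi/2$, or*

(ii) *$g\ge g_0>0$ for a constant $g_0$, and $\alpha>\pi/2$.*

*Then there is a traction $P$, analytic on $\overline{\Gamma}_\tau$, such that the solution of $(\mathcal P)$ with $F=0$ belongs to $(H^2(\Omega)\cap C^1(\overline\Omega))^2$ and has a cascade at $O$. Its transition points form a finite non-empty union of geometric progressions with a common ratio.*

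*Proof.* Take the sliding case for (i) and the sticking case for (ii). Lemma 6.1 and Theorem 3.1 give a field $U^*$ with $\gamma>1$. By Lemma 3.2 we can choose $t$ so that $U^*(t\,\cdot)$ is analytic up to the boundary at the point $(\ell,0)$.

Let $u$ be the restriction of $kU^*(t\,\cdot)$ to $\Omega$, with $k>0$, and let $P$ be its traction on $\Gamma_\tau$. Then $P$ is analytic on $\overline\Gamma_\tau$. Lemma 3.2, together with (3.1) and $\gamma>1$, gives $u\in H^2\cap C^1(\overline\Omega)$.

In case (i), $u$ satisfies all the conditions of the frictionless problem. In case (ii) we have $u_t=0$, and we choose $k$ so small that $|\tau_{12}(u)|\le g_0$ on $\Gamma_K$. Then the friction law holds as well. By Green's formula, $u$ solves $(\mathcal P)$. The assertions on the transition points follow from Theorem 3.1 and Lemma 3.2. ∎

**Remark 6.1.** These solutions satisfy all the smoothness assumptions of [1, Theorem 2.2]. The finiteness assumption made there is therefore not a consequence of the others, even for analytic data. The tractions in Theorem 6.1 are special ones; we do not assert that this cascade survives their perturbation.

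## EXAMPLE

Let $\Omega^1=(0,1)^2$ and $\Omega^2=(-1,1)\times(-1,0)$ be made of the same material, with $\kappa=2$. Let $\Gamma_u$ consist of the segments $\{0\}\times(0,1)$ and $(-1,0)\times\{0\}$. By Theorems 4.1, 4.2 and 5.1, for any $P$ and $g$ the solution has a cascade for an open dense set of body forces in $L^{3/2}$.

Polynomial tractions are enough to produce it. Let $P^*$ be the traction of $U^*$ on $\Gamma_\tau$. For the data $(F,P,g)=(0,P^*,0)$ the solution is $U^*$, so $k>0$. By continuity, $k>0$ also for $(0,P_0,0)$, with some $P_0$ which is a polynomial on each side.

The problem is positively homogeneous in $(F,P,g)$. Hence, for any given $F$ and $g$, the data $(F,mP_0,g)$ have $k>0$ once the factor $m$ is large enough. These data, and all data near them, give infinitely many contact zones.
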